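\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Dominant-Strategy Quantized Mechanisms for Polymatroid Environments with Logarithmically Many Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A divisible resource is to be shared, under polymatroid constraints, by $N$ agents with private concave utilities. Ge and Berry obtained a dominant-strategy mechanism by running VCG on a uniform quantization. It needs at least $2(N-1)$ bids from every agent, and its efficiency bound assumes known limits on the marginal utilities. We give a deterministic dominant-strategy mechanism that takes $K$ bids per agent, allocates greedily, and has efficiency at least $(e^4N\ln(eN))^{-1/K}$ on every polymatroid, without such limits. Thus $(1+o(1))\ln N/\ln(1/\rho)$ bids suffice for any fixed efficiency $\rho<1$. In the worst case over polymatroids, every mechanism that confines each agent to a fixed list of quantities needs lists of this length, including the leading constant. We then round the bids, keeping exact dominant strategies. Suppose that marginal utilities lie in a known interval with fixed ratio $\kappa$, and fix $\rho$ with $\kappa^{-1/L}<\rho<\kappa^{-1/(L+1)}$ for an integer $L\ge1$. Then $L\log_2\log_2N+O(1)$ bits per agent suffice. Up to the additive constant, this many are necessary for sealed-bid mechanisms with deterministic messages, even on a single link and without incentive constraints.
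\end{abstract}

\section{Introduction}

A network operator who divides capacity among users would like to maximize the sum of their utilities. Only the users know these utilities. They may misreport them, and they can send only short messages. This paper studies how short the messages can be if honesty is to be a dominant strategy and most of the optimal welfare is to be kept.

Without a limit on communication, the Vickrey--Clarke--Groves (VCG) mechanism \cite{vickrey,clarke,groves} solves the problem, but it asks for entire utility functions. At the other extreme, Kelly's mechanism \cite{kelly} and its VCG-based variants \cite{yanghajek,johari} ask for one number per agent. So do the recent uniform-price mechanisms of Caragiannis, Fotakis and Skoulakis \cite{cfs}. For strategic agents, the guarantees of these scalar mechanisms hold at Nash equilibria and not in dominant strategies.

Ge and Berry retained dominant strategies by cutting the resource into $M$ equal parts and running VCG on the parts. On a single link this has efficiency at least $M/(M+N-1)$ \cite{gb18}, so order $N/\epsilon$ bids per agent guarantee efficiency $1-\epsilon$. Their extension to polymatroids \cite{gb19} is the closest work to ours, and we recall it in Sect.~2.3. It also treats rounded bids, for which it obtains approximately dominant strategies. For multi-unit auctions with decreasing marginal values, Dobzinski, Ron and Vondr\'ak \cite{drv} give a dominant-strategy approximation scheme based on about $N^2/\epsilon$ equal bundles. For heterogeneous items, Qiu \cite{qiu} proves strong lower bounds for deterministic dominant-strategy mechanisms, even with gross substitutes. Nisan and Segal \cite{ns} study the communication needed for allocation in general.

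We replace equal parts by parts of growing size, and VCG payments by threshold payments. Our contributions are as follows.
\begin{itemize}
\item For nonnegative, nondecreasing concave utilities, we give a deterministic dominant-strategy mechanism with $K$ bids per agent and efficiency at least $(e^4N\ln(eN))^{-1/K}$ (Theorem~\ref{thm:main}). It applies to every compact, convex, down-closed feasible region. On polymatroids it is implemented by a greedy algorithm.
\item For the same utilities, we prove matching bounds for all mechanisms that confine each agent to $K+1$ fixed quantities. In the worst case over polymatroids, the best efficiency loss is $\Theta(\min\{1,(\ln N)/K\})$. The least $K$ that gives a fixed efficiency $\rho$ is $(1+o(1))\ln N/\ln(1/\rho)$ as $N\to\infty$ (Theorem~\ref{thm:levels}).
\item For marginal utilities in a known interval $[\beta,\alpha]$, we round the bids without weakening the incentive guarantee. For a fixed target $\rho\in(\beta/\alpha,1)$ such that $\ln(\alpha/\beta)/\ln(1/\rho)$ is not an integer, this uses the optimal number of bits per agent up to an additive constant, among sealed-bid mechanisms with deterministic messages (Theorem~\ref{thm:bits}).
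\item Under the assumptions of \cite{gb19}, with $N\ge5$ and the same cap of $M$ real bids per agent, we reduce the guaranteed efficiency loss by a factor of at least $N/4$, for all $\alpha$, $\beta$ and admissible $M$ (Corollary~\ref{cor:compare}).
\end{itemize}

Several ingredients are known. Threshold payments go back to Myerson \cite{myerson}. Pricing each unit against the supply left by the other agents is the idea of Ausubel's clinching auction \cite{ausubel} and its matroid and polymatroid versions \cite{bdsv,gmp}. Blumrosen, Nisan and Segal \cite{bns} use thresholds and fixed priorities to obtain dominant strategies with few bits for a single item. Geometric rounding is standard in approximation schemes. Our hard polymatroid is in the spirit of the matroids of Balcan and Harvey \cite{bh}, although its construction is different.

Sect.~2 gives the model. Sect.~3 quantizes the resource, Sect.~4 rounds the bids, and Sect.~5 concludes.

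\emph{Notation:} The set of agents is $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. We put $[t]^+=\max\{t,0\}$ and $\inf\emptyset=\infty$. The right derivative of $u$ is $u'$. The subscript $-n$ refers to the agents other than $n$.

\section{Model and Background}

\subsection{Polymatroids}

\begin{definition}
An \emph{environment} is a compact convex set $P\subseteq\mathbb R_+^N$ that is down-closed: $\mathbf 0\le\mathbf y\le\mathbf x\in P$ implies $\mathbf y\in P$. It is a \emph{polymatroid} if it equals
\[
P_f=\Big\{\mathbf x\in\mathbb R_+^N:\ \sum_{n\in S}x_n\le f(S)\text{ for all }S\subseteq\mathcal N\Big\}
\]
for a nondecreasing submodular function $f$ with $f(\emptyset)=0$.
\end{definition}

The \emph{single link} is the polymatroid $\{\mathbf x\ge\mathbf 0:\sum_nx_n\le1\}$. Let $c_n=\max_{\mathbf x\in P}x_n$, which is $f(\{n\})$ for a polymatroid. We assume $c_n>0$, since other agents can be ignored. Averaging the $N$ points that give $c_n$ to agent $n$ and nothing to the others shows that
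\begin{equation}\label{eq:z}
\mathbf z=(c_1/N,\dots,c_N/N)\in P.
\end{equation}

We use two classical facts \cite{edmonds}. First, a polymatroid remains one if a coordinate is replaced by a sum of nonnegative coordinates, or if upper bounds are imposed on coordinates. Second, a linear function with nonnegative weights is maximized over a polymatroid by starting at $\mathbf 0$ and raising each coordinate as far as possible, in any order of nonincreasing weight.

\subsection{Social Welfare Maximization Problem}

The environment is public. The following assumption holds throughout.

\begin{assumption}\label{as:concave}
Agent $n$ privately knows a continuous, concave, nondecreasing function $u_n:[0,c_n]\to\mathbb R_+$. Her payoff from quantity $y_n$ and payment $p_n$ is $u_n(y_n)-p_n$.
\end{assumption}

The next assumption is used only where we say so.

\begin{assumption}\label{as:slopes}
There are public numbers $0<\beta<\alpha$ with $\beta\le u_n'\le\alpha$ for all $n$. We write $\kappa=\alpha/\beta$.
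\end{assumption}

In a \emph{sealed-bid mechanism}, the agents simultaneously send one message each, and the allocator selects a point of $P$ and payments. Each agent has a prescribed, or truthful, message, which is a deterministic function of her utility. The mechanism is \emph{dominant-strategy incentive compatible} (DSIC) if this message maximizes her payoff whatever the others send. It is \emph{individually rational} if the message always gives her a nonnegative payoff.

The \emph{efficiency} is the infimum, over utility profiles, of the ratio of the truthful welfare to
\[
\OPT=\max_{\mathbf x\in P}\sum_nu_n(x_n).
\]
Profiles with $\OPT=0$ are ignored, and the \emph{loss} is one minus the efficiency. Our mechanisms are deterministic. Our impossibility results also allow the allocator to randomize over $P$ after receiving the messages, with welfare taken in expectation.

\begin{definition}
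A mechanism is \emph{$K$-quantized} if there are sets $G_1,\dots,G_N$, fixed before bidding and each of size at most $K+1$, such that agent $n$ always receives a quantity in $G_n$.
\end{definition}

\subsection{Quantized VCG Mechanism}

Let $f(\mathcal N)=1$. Let $\triangle f$ be the minimum of $f(S\cup\{i\})+f(S\cup\{j\})-f(S)-f(S\cup\{i,j\})$ over all $S$ and distinct $i,j\notin S$. Ge and Berry \cite{gb19} assume $\triangle f>0$, perturbing $f$ if necessary, and cut the resource into $M\ge2/\triangle f$ equal parts. Agent $n$ sends $\lfloor Mf(\{n\})\rfloor\le M$ bids.

This condition forces many bids. The increment $f(S\cup\{n\})-f(S)$ is nonnegative and falls by at least $\triangle f$ whenever another agent joins $S$. Hence it is at least $(N-1-|S|)\triangle f$. Taking $S=\emptyset$, and then summing along a chain from $\emptyset$ to $\mathcal N$, gives
\begin{equation}\label{eq:M}
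\lfloor Mf(\{n\})\rfloor\ge2(N-1),\qquad M\ge N(N-1).
\end{equation}
In this range of $M$, the main theorem of \cite{gb19} states that, when $\beta<u_n'<\alpha$, the loss is at most
\begin{equation}\label{eq:GB}
\frac{(N-1)(\kappa-1)}{M+(N+1)(\kappa-1)}.
\end{equation}

\section{Quantizing with Unequal Parts}

Two small examples show what a better quantization must overcome.

\begin{example}
On the single link, let $u_n(x)=\min\{x,1/N\}$ for all $n$, so that $\OPT=1$. With $M$ equal parts, at most $M$ agents are served and the welfare is at most $M/N$. A short list of quantities must therefore be unevenly spaced.
\end{example}

\begin{example}
On the single link, let $G_1=\{0,0.6\}$ and $G_2=G_3=\{0,0.5\}$, with linear utilities of slopes $1.1$, $1$ and $1$. Serving the agents greedily gives welfare $0.66$, whereas the best quantized allocation gives $1$. With uneven quantities, the optimization required by VCG becomes a knapsack problem.
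\end{example}

We avoid the knapsack problem by optimizing over $P$ itself, shrinking the result, and rounding it \emph{up}. The next subsection supplies the payments that make this truthful.

\subsection{Threshold Construction}

A \emph{score} for agent $n$ is a nonincreasing, right-continuous function $s_n:[0,c_n)\to\mathbb R_+$ with finitely many values. Put $\Phi_n(x)=\int_0^xs_n(t)\,dt$. For a profile $s$ of scores, let $X(s)$ be the point of $P$ that lexicographically maximizes
\begin{equation}\label{eq:key}
\Big(\sum_n\Phi_n(x_n),\ x_1,\dots,x_N\Big).
\end{equation}
It exists by compactness and is unique.

\begin{lemma}\label{lem:local}
Fix $n$ and $s_{-n}$. Let $\sigma_n(v)$ be the value of $X_n$ when agent $n$ has the constant score $v\ge0$. Then $\sigma_n$ is nondecreasing, and for every score $s_n$ and every $t\in[0,c_n)$,
\[
X_n(s)>t\quad\Longleftrightarrow\quad\sigma_n(s_n(t))>t.
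\]
\end{lemma}

\begin{proof}
Compare the optimal points for two constant scores $v$ and $v'$ under each of the two objectives. Adding the resulting inequalities gives $(v'-v)(\sigma_n(v')-\sigma_n(v))\ge0$, which is the first claim.

For $t\in[0,c_n]$, let $F(t)\in\mathbb R^{N+1}$ be the lexicographic maximum of \eqref{eq:key} over $\{\mathbf x\in P:x_n=t\}$. The lexicographic order $\succ$ is preserved by addition and by positive scaling. Since $P$ is convex and every entry of \eqref{eq:key} is concave,
\[
F(\lambda t+(1-\lambda)t')\succeq\lambda F(t)+(1-\lambda)F(t')\qquad(0\le\lambda\le1).
\]
The unique maximizer of $F$ is $t^*=X_n(s)$. Taking $t'=t^*$ in this inequality shows that $F$ is strictly increasing on $[0,t^*]$ and strictly decreasing on $[t^*,c_n]$. Hence $t^*>t$ if and only if $F(t+h)-F(t)\succ\mathbf 0$ for all small $h>0$.

This difference depends on $s_n$ only through $\int_t^{t+h}s_n$, which equals $hs_n(t)$ for small $h$. It is therefore unchanged when $s_n$ is replaced by the constant $s_n(t)$.
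\end{proof}

We treat exact and rounded bids together. Let $I=[0,\infty)$, or $I=[\beta,\alpha]$ when Assumption~\ref{as:slopes} is used. A \emph{bid rule of precision $q\ge1$} is a nondecreasing map $\psi:I\to\mathbb R_+$ with $v/q\le\psi(v)\le v$. Exact bids correspond to $\psi(v)=v$ and $q=1$. Define the threshold
\[
\tau_n(t)=\inf\{v\in I:\ \sigma_n(\psi(v))>t\}.
\]
It is nonnegative, nondecreasing in $t$, and independent of $s_n$. By Lemma~\ref{lem:local}, if $s_n(t)=\psi(v)$ with $v\in I$, then
\begin{equation}\label{eq:threshold}
X_n(s)>t\ \Rightarrow\ v\ge\tau_n(t),\qquad X_n(s)\le t\ \Rightarrow\ v\le\tau_n(t).
\end{equation}

\begin{proposition}\label{prop:greedy}
On a polymatroid, the following greedy algorithm computes $X(s)$. Sort the intervals on which the scores are constant by decreasing score, breaking ties in favor of the smaller agent index. Start at $\mathbf x=\mathbf 0$. For each interval in turn, raise its owner's coordinate as far as $P_f$ permits, up to the length of the interval.
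\end{proposition}

\begin{proof}
Give each interval its own coordinate, bounded by its length. This yields a polymatroid. Give an interval of agent $n$ a weight equal to its score plus $\eta^n$. For all small $\eta>0$, the stated order is an order of nonincreasing weight. Because $s_n$ is nonincreasing, the best way to spread $x_n$ over her intervals has weight $\Phi_n(x_n)+\eta^nx_n$. By the facts in Sect.~2.1, the output maximizes $\sum_n\Phi_n(x_n)+\sum_n\eta^nx_n$ over $P_f$ for all small $\eta>0$. It is thus the lexicographic maximizer of \eqref{eq:key}.
\end{proof}

Each step computes $\min_{S\ni n}\big(f(S)-\sum_{j\in S}x_j\big)$, a submodular minimization that takes polynomial time with a value oracle \cite{schrijver}. Moreover, $\sigma_n(v)$ depends only on the position of $v$ among the values of the other scores. For the bid rules used below, polynomially many greedy runs therefore give all thresholds.

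\subsection{Quantized Threshold Mechanism}

Fix an integer $K\ge1$ and a number $r>1$, to be chosen later. Define
\[
a_0=1,\qquad a_k=\max\{a_{k-1}+1,\ ra_{k-1}\},\qquad A=a_K-1,\qquad\theta=\frac1{r(1+2N/A)}.
\]
For $0\le k\le K$, agent $n$ has the breakpoints and quantities
\[
b_{nk}=\frac{c_n(a_k-1)}A,\qquad g_{nk}=\frac{\theta c_na_k}A=g_{n0}+\theta b_{nk}.
\]
Thus $b_{n0}=0$, $b_{nK}=c_n$ and $g_{nK}=\theta c_n(1+1/A)\le c_n$. Her $k$th \emph{block} is $[g_{n,k-1},g_{nk}]$, and her average marginal utility on it is
\[
v_{nk}=\frac{u_n(g_{nk})-u_n(g_{n,k-1})}{g_{nk}-g_{n,k-1}}.
\]
These numbers lie in $I$ and are nonincreasing in $k$. Given a bid rule $\psi$, the mechanism runs as follows.
\begin{itemize}
\item Agent $n$ submits bids $w_{n1}\ge\dots\ge w_{nK}$ in $\psi(I)$. The truthful bids are $w_{nk}=\psi(v_{nk})$.
\item The allocator sets $s_n=w_{nk}$ on $[b_{n,k-1},b_{nk})$ and computes $X=X(s)$.
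\item Agent $n$ wins block $k$ if $X_n>b_{n,k-1}$. If she wins $k_n$ blocks, she receives $y_n=g_{nk_n}$.
\item She pays $p_n=\sum_{k=1}^{k_n}(g_{nk}-g_{n,k-1})\,\tau_n(b_{n,k-1})$.
\end{itemize}
The mechanism is $K$-quantized. Unlike quantized VCG, it gives each agent a small free quantity $g_{n0}$, and it may leave some capacity unused.

\begin{proposition}\label{prop:dsic}
For every environment and bid rule, $\mathbf y\in P$ for all bids. The mechanism is DSIC and individually rational, and its payments are nonnegative.
\end{proposition}

\begin{proof}
Both terms in the definition of $a_k$ are at most $r(a_{k-1}-1)+2r$. Hence $g_{nk}\le r\theta b_{n,k-1}+2rg_{n0}$ for $k\ge1$. It follows that $y_n\le r\theta X_n+2rg_{n0}$, and this also holds when $k_n=0$. The choice of $\theta$ gives $2rg_{n0}=(1-r\theta)z_n$. By \eqref{eq:z},
\[
\mathbf y\le r\theta X+(1-r\theta)\mathbf z\in P,
\]
so $\mathbf y\in P$.

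The payments are nonnegative, and they are finite by \eqref{eq:threshold}. Whatever she bids, agent $n$ has payoff
\[
u_n(g_{n0})+\sum_{k\text{ won}}(g_{nk}-g_{n,k-1})\big(v_{nk}-\tau_n(b_{n,k-1})\big).
\]
Her bids affect only which terms appear. By \eqref{eq:threshold}, truthful bids collect every positive term and no negative term. This maximizes her payoff and makes it at least $u_n(g_{n0})\ge0$.
\end{proof}

\subsection{Efficiency Analysis}

Shrinking by $\theta$ and ignoring the shape of $u_n$ inside a block are two sources of loss. The next lemma shows that together they cost only one factor $\theta$. Let $\bar u_n$ be the piecewise linear interpolation of $u_n$ at $g_{n0},\dots,g_{nK}$.

\begin{lemma}\label{lem:interp}
For all $x\in[0,c_n]$, we have $\bar u_n(g_{n0}+\theta x)\ge\theta u_n(x)$.
\end{lemma}

\begin{proof}
Drop the index $n$, and let $t=g_0+\theta x$ lie in $[g_{k-1},g_k]$. Concavity and $u(0)\ge0$ give $u(\lambda x)\ge\lambda u(x)$ for $0\le\lambda\le1$. If $g_k\le x$, then $u(g)\ge(g/x)u(x)$ at both endpoints $g$ of the block. Hence $\bar u(t)\ge(t/x)u(x)\ge\theta u(x)$.

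Now let $g_k>x$. If $a_k=a_{k-1}+1$, then $g_{k-1}=g_k-g_0\ge\theta x$. Otherwise $g_{k-1}=g_k/r\ge\theta x$, because $\theta\le1/r$. In both cases $\bar u(t)\ge u(g_{k-1})\ge u(\theta x)\ge\theta u(x)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $K\ge1$, and put $r=(e^3N\ln(eN))^{1/K}$. In every environment, under Assumption~\ref{as:concave}, the quantized threshold mechanism with $K$ exact bids per agent is DSIC and has efficiency at least
\[
E_{N,K}=\big(e^4N\ln(eN)\big)^{-1/K}\ \ge\ 1-\frac{\ln N+\ln\ln(eN)+4}{K}.
\]
With a bid rule of precision $q$, it is DSIC and has efficiency at least $E_{N,K}/q$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:dsic} gives the incentive claims. The function $x\mapsto\bar u_n(g_{n0}+\theta x)$ has slope $\theta v_{nk}$ on $(b_{n,k-1},b_{nk})$. For truthful bids, the function $U_n(x)=u_n(g_{n0})+\theta\Phi_n(x)$ therefore satisfies
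\[
q^{-1}\bar u_n(g_{n0}+\theta x)\le U_n(x)\le\bar u_n(g_{n0}+\theta x).
\]
Since $X_n\le b_{nk_n}$, we have $y_n\ge g_{n0}+\theta X_n$, and so $u_n(y_n)=\bar u_n(y_n)\ge U_n(X_n)$. Let $\mathbf x^*$ attain $\OPT$. As $X$ maximizes $\sum_nU_n$ over $P$, Lemma~\ref{lem:interp} gives
\[
\sum_nu_n(y_n)\ge\sum_nU_n(X_n)\ge\sum_nU_n(x_n^*)\ge\frac1q\sum_n\bar u_n(g_{n0}+\theta x_n^*)\ge\frac\theta q\,\OPT.
\]

It remains to bound $\theta$. Put $\ell=\ln(eN)>5/3$ and $T=\ell+\ln\ell+2$. Then $r=e^{T/K}$ and $1<T\le2\ell+1\le2.6\,\ell$. For $j=\lfloor K/T\rfloor$,
\[
a_K\ge(j+1)r^{K-j}\ge\frac KT\,e^{T-1}=\frac{e^2\ell}{T}NK\ge2.8\,NK\ge2NK+1.
\]
Thus $2N/A\le1/K$, and $\theta\ge e^{-(T+1)/K}=E_{N,K}$.
\end{proof}

\subsection{Tightness of the Bound}

The next two propositions ignore incentives, and they hold even if the allocator learns the utilities exactly. The first gives the order of the loss for all $N$ and $K$. The second gives the leading constant. Their utilities can be made strictly increasing, with an arbitrarily small change in the bounds, by adding a small linear term.

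\begin{proposition}\label{prop:link}
Under Assumption~\ref{as:concave} alone, every $K$-quantized mechanism on the single link has loss at least $\frac14\tanh\frac{\ln N}{4(K+1)}$.
\end{proposition}

\begin{proof}
Cut $[1/N,1]$ into $2(K+1)$ open intervals with equal ratios of endpoints. Each $G_n$ misses at least half of them, so one interval is missed by at least $\lceil N/2\rceil$ agents. Write it as $((1-\eta)t,(1+\eta)t)$. Then $1/N\le t\le1$ and $\eta=\tanh\frac{\ln N}{4(K+1)}$.

Let $h=\lceil1/(2t)\rceil$. Then $h\le\lceil N/2\rceil\le N-1$ and $1/2\le ht\le1$. Set $t_n=t$ for $h$ agents who miss the interval, $t_n=1-ht$ for one further agent, and $t_n=0$ for the rest. For $u_n(x)=\min\{x,t_n\}$ we have $\OPT=1$. Any feasible $\mathbf y$ with $y_n\in G_n$ satisfies $\sum_ny_n\le\sum_nt_n$, so it loses
\[
\sum_n[t_n-y_n]^+\ge\frac12\sum_n|t_n-y_n|\ge\frac{h\eta t}2\ge\frac\eta4.\qedhere
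\]
\end{proof}

In the second construction, many overlapping groups of agents face what is almost an individual cap, and the caps take $K+2$ different scales. Some group has no permitted quantity just below its cap.

\begin{proposition}\label{prop:hard}
Fix $R>1$ and $0<\delta<1$ with $\gamma=1+\delta\le R$. For each $K\ge1$ there is an integer $N_0$ with
\[
\ln N_0=K\ln(R\gamma)+O_{R,\delta}\big(\ln^2(K+2)\big)
\]
such that the following holds. For every $N\ge N_0$, there is a polymatroid on $N$ agents on which, under Assumption~\ref{as:concave} alone, every $K$-quantized mechanism has efficiency at most $\delta+\frac{1+\delta}{(1-\delta)R}$.
\end{proposition}

\begin{proof}
\emph{The polymatroid.} Put
\[
J=K+2,\quad m=\lceil4J/\delta^3\rceil,\quad D=\lceil\log_\gamma m\rceil,\quad H=J\lceil(R\gamma)^J\rceil,\quad N_0=m^{2D}H.
\]
Then $\ln N_0$ is as stated. We may assume $N=N_0$, since further agents can be given separate links and zero utilities.

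Divide the agents into $m^{2D}$ \emph{cells} of size $H$. Label the cells by the vectors in $\{1,\dots,m\}^{2D}$, with coordinate indices read modulo $2D$. For $1\le j\le J+D-1$, put two agents in the same \emph{$j$-class} if their labels agree in coordinates $j-D+1,\dots,j$. With $\omega_j=R^{-j}-R^{-j-1}$, define
\[
f_j(S)=\min\Big\{m\gamma^j,\ \sum_{j\text{-classes }Q}\min\{\gamma^j,\ \omega_j|S\cap Q|\}\Big\},\qquad f=\sum_{j=1}^{J+D-1}f_j.
\]
Sums of nondecreasing submodular functions, and their minima with constants, are nondecreasing and submodular. So $P_f$ is a polymatroid.

\emph{A group that misses a scale.} Fix the sets $G_n$. Each misses one of the $J$ disjoint intervals $(\gamma R^{-i-1},\gamma R^{-i}]$, $1\le i\le J$. Color agent $n$ with such an index $i$. Color each cell with a color held by at least $H/J\ge(R\gamma)^J$ of its agents. Some color $i$ is then held by at least a $1/J$ fraction of the cells.

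The cells split into lines, each consisting of $m$ cells whose labels differ only in coordinate $i$. Some line contains at least $m/J$ cells of color $i$. From each cell of color $i$ on this line, take $\lfloor(R\gamma)^i\rfloor$ agents of color $i$. The resulting set $S$ satisfies
\begin{equation}\label{eq:size}
|S|\ge\frac{m(R\gamma)^i}{2J}\ge\frac{2(R\gamma)^i}{\delta^3}.
\end{equation}

\emph{The rank function on this group.} We claim that for all $W\subseteq S$,
\begin{equation}\label{eq:rank}
(1-\delta)R^{-i}|W|\ \le\ f(W)\ \le\ R^{-i}|W|+\frac{2\gamma^i}\delta.
\end{equation}
For $i\le j\le i+D-1$, coordinate $i$ is among those that define the $j$-classes. Different cells of the line then lie in different $j$-classes. So $W$ meets at most $m$ classes, and each has $\omega_j|W\cap Q|\le R^{-j}(R\gamma)^i\le\gamma^j$. Thus $f_j(W)=\omega_j|W|$. These $D$ terms add up to $(1-R^{-D})R^{-i}|W|$. Since $R^{-D}\le\gamma^{-D}\le1/m\le\delta$, the lower bound follows.

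For the upper bound we split the indices $j$ into three ranges.
\begin{itemize}
\item For $j\ge i$, we have $f_j(W)\le\omega_j|W|$. These terms total at most $R^{-i}|W|$.
\item For $i-D\le j<i$, the defining coordinates lie among $i-2D+1,\dots,i-1$, and none equals $i$ modulo $2D$. So $W$ lies in one $j$-class and $f_j(W)\le\gamma^j$. These terms total at most $\gamma^i/\delta$.
\item For $j<i-D$, we have $f_j(W)\le m\gamma^j$. These terms total at most $m\gamma^{i-D}/\delta\le\gamma^i/\delta$.
\end{itemize}
This proves \eqref{eq:rank}.

\emph{The utilities.} Let $t=(1-\delta)R^{-i}$. Give the agents of $S$ the utility $\min\{x,t\}$, and the others zero utility. By \eqref{eq:rank} and monotonicity of $f$, giving $t$ to every agent of $S$ is feasible. Hence $\OPT=t|S|$.

Let $\mathbf y\in P_f$ have $y_n\in G_n$ for all $n$, and put $W=\{n\in S:y_n>\gamma R^{-i}\}$. Then $\gamma R^{-i}|W|\le f(W)$. By \eqref{eq:rank} and \eqref{eq:size}, $|W|\le2(R\gamma)^i/\delta^2\le\delta|S|$. The agents of $S\setminus W$ have color $i$, so each receives at most $\gamma R^{-i-1}$. The welfare is therefore at most $\delta t|S|+\gamma R^{-i-1}|S|$. Dividing by $t|S|$ finishes the proof.
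\end{proof}

\begin{theorem}\label{thm:levels}
Under Assumption~\ref{as:concave} alone, the following hold whether or not DSIC is required.
\begin{enumerate}
\item[(a)] In the worst case over polymatroids, the smallest loss of a $K$-quantized mechanism is $\Theta(\min\{1,(\ln N)/K\})$, uniformly for $N\ge2$ and $K\ge1$.
\item[(b)] Fix $0<\rho<1$. The least $K$ such that every polymatroid on $N$ agents admits a $K$-quantized mechanism of efficiency at least $\rho$ is
\[
(1+o(1))\frac{\ln N}{\ln(1/\rho)}\qquad(N\to\infty).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives both upper bounds, and Proposition~\ref{prop:link} gives the lower bound in (a). For (b), take $R>1/\rho$ and $\delta$ so small that the bound in Proposition~\ref{prop:hard} is below $\rho$. For $K=\lfloor(1-\delta)\ln N/\ln(R\gamma)\rfloor$ and large $N$, we have $N_0\le N$. So neither this $K$ nor a smaller one suffices. Now let $\delta\to0$, and then $R\to1/\rho$.
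\end{proof}

\section{Rounded Threshold Mechanism}

The exact bids of Sect.~3 are real numbers. We now add Assumption~\ref{as:slopes} and count bits. For an integer $L\ge1$, set
\[
q=\kappa^{1/(L+1)},\qquad\pi_l=\beta q^l\quad(0\le l\le L).
\]
Let $\psi(\beta)=\beta$. For $\beta<v\le\alpha$, let $\psi(v)$ be the largest price $\pi_l$ strictly below $v$. This is a bid rule of precision $q$.

\subsection{Equilibrium Analysis}

Rounding does not disturb the incentives, because $\tau_n$ is the true value at which the rounded bid starts to win. Part (b) below rounds only the prices. It is essentially a sealed-bid clinching auction \cite{ausubel,bdsv} with a coarse clock, and we include it for the comparison in Sect.~4.3.

\begin{theorem}\label{thm:rounded}
Under Assumptions~\ref{as:concave} and~\ref{as:slopes}, for all $K,L\ge1$, every environment has deterministic, DSIC, individually rational mechanisms with nonnegative payments that use
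\begin{enumerate}
\item[(a)] $\binom{K+L}L$ possible messages per agent, with efficiency at least $\kappa^{-1/(L+1)}E_{N,K}$;
\item[(b)] $L$ real bids per agent, with efficiency at least $\kappa^{-1/(L+1)}$.
\end{enumerate}
On polymatroids, both allocate by the algorithm of Proposition~\ref{prop:greedy}.
\end{theorem}

\begin{proof}
For (a), apply Proposition~\ref{prop:dsic} and Theorem~\ref{thm:main} with this $\psi$. A message is a nonincreasing sequence of length $K$ drawn from $L+1$ prices, and there are $\binom{K+L}L$ such sequences.

For (b), agent $n$ reports $c_n\ge d_{n1}\ge\dots\ge d_{nL}\ge0$. Her score at $t$ is $\pi_l$, where $l$ is the number of her reports that exceed $t$. The truthful report is defined by $[0,d_{nl})=\{t\in[0,c_n):u_n'(t)>\pi_l\}$. This set has the stated form because $u_n'$ is nonincreasing and right-continuous. The truthful score is thus $\psi(u_n'(t))$.

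The agent receives $X_n(s)$ and pays $\int_0^{X_n(s)}\tau_n(t)\,dt$. Her payoff is
\[
u_n(0)+\int_0^{X_n(s)}\big(u_n'(t)-\tau_n(t)\big)\,dt.
\]
By \eqref{eq:threshold}, the truthful report attains the upper bound $u_n(0)+\int_0^{c_n}[u_n'(t)-\tau_n(t)]^+dt$, which is nonnegative. Finally, truthful scores satisfy $u_n/q\le u_n(0)+\Phi_n\le u_n$, and $X$ maximizes $\sum_n\Phi_n$. So the welfare is at least $\OPT/q$.
\end{proof}

\subsection{Communication Analysis}

A message in Theorem~\ref{thm:rounded}(a) describes the $L$ places at which the bids drop from one price to the next. For a fixed efficiency, each place is one of $O(\log N)$ blocks. We now show that this much information is needed.

\begin{proposition}\label{prop:bits}
Let $J,L\ge1$ and $B\ge2$ be integers. Consider a sealed-bid mechanism on the single link under Assumptions~\ref{as:concave} and~\ref{as:slopes}. If at least $JLB^{2J}$ agents have fewer than $\binom{J+L}L$ possible messages each, then the efficiency is at most $\kappa^{-1/L}(1+2\kappa/B)$.
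\end{proposition}

\begin{proof}
Put $\lambda=\kappa^{1/L}$ and $I_j=(B^{-2j},B^{-2j+2})$ for $1\le j\le J$. Consider the concave utilities with $u(0)=0$, slope $\alpha$ on $(0,B^{-2J})$, and a constant slope from $\{\beta,\beta\lambda,\dots,\beta\lambda^L\}$ on each $I_j$. There are $\binom{J+L}L$ of them.

An agent $n$ with fewer messages sends the same message for two of these utilities. Name them $u_n^-$ and $u_n^+$ so that, on some $I_j$, the first has a slope $\pi$ and the second has slope at least $\lambda\pi$. There are at most $JL$ possible pairs $(j,\pi)$, so at least $B^{2J}$ agents share one pair. Let $S$ consist of $B^{2j-1}$ of them. By concavity, for $n\in S$ and $x\in[0,1]$,
\begin{equation}\label{eq:pair}
u_n^-(x)\le\alpha B^{-2j}+\pi x,\qquad u_n^+(x)\le\alpha x,\qquad u_n^+(B^{-2j+2})\ge\lambda\pi B^{-2j+2}.
\end{equation}

Give each $n\in S$ the utility $u_n^-$, and every other agent the utility $\beta x$. Let $S'$ consist of the $|S|/B$ agents of $S$ with the smallest expected allocations. Together they receive at most $1/B$ in expectation. Now switch the agents of $S'$ to $u_n^+$. No message changes, so the distribution of the allocation is unchanged. By \eqref{eq:pair} and $\beta\le\pi$, the expected welfare at the new profile is at most
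\[
\frac\alpha B+|S|\,\alpha B^{-2j}+\pi=\pi+\frac{2\alpha}B.
\]
Sharing the link equally among the $B^{2j-2}$ agents of $S'$ gives welfare at least $\lambda\pi$. The claim follows because $\alpha/\pi\le\kappa$.
\end{proof}

\begin{theorem}\label{thm:bits}
Fix $\kappa>1$, an integer $L\ge1$, and $\rho$ with $\kappa^{-1/L}<\rho<\kappa^{-1/(L+1)}$. Under Assumptions~\ref{as:concave} and~\ref{as:slopes}, the following hold for all large $N$, with constants depending only on $\kappa$ and $\rho$.
\begin{enumerate}
\item[(a)] Every environment has a deterministic DSIC mechanism of efficiency at least $\rho$ in which each agent sends $L\log_2\log_2N+O(1)$ bits.
\item[(b)] On the single link, every sealed-bid mechanism with deterministic messages and efficiency at least $\rho$, DSIC or not, has worst-case message length at least $L\log_2\log_2N-O(1)$ bits for all but at most $\sqrt N$ agents.
\end{enumerate}
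\end{theorem}

\begin{proof}
Since $\rho\kappa^{1/(L+1)}<1$, some $K=O(\log N)$ satisfies $E_{N,K}\ge\rho\kappa^{1/(L+1)}$. Theorem~\ref{thm:rounded}(a) then uses at most $(K+1)^L$ messages per agent, which proves (a).

For (b), fix $B$ with $\kappa^{-1/L}(1+2\kappa/B)<\rho$, and let $J=\lfloor\ln N/(5\ln B)\rfloor$. For large $N$ we have $JLB^{2J}\le JLN^{2/5}\le\sqrt N$. By Proposition~\ref{prop:bits}, all but at most $\sqrt N$ agents have at least $\binom{J+L}L\ge(J/L)^L$ messages.
\end{proof}

Part (b) remains true under the strict inequalities $\beta<u_n'<\alpha$ of \cite{gb19}. One applies it to a slightly smaller closed interval, for which the condition on $\rho$ still holds.

\subsection{Discussion}

We first compare our guarantees with \eqref{eq:GB}, allowing each agent at most $M$ real bids.

\begin{corollary}\label{cor:compare}
Let $N\ge5$, $f(\mathcal N)=1$, $\triangle f>0$ and $M\ge2/\triangle f$. Under Assumptions~\ref{as:concave} and~\ref{as:slopes}, there is a deterministic DSIC mechanism on $P_f$ with $M$ real bids per agent whose loss is at most $4/N$ times \eqref{eq:GB}.
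\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} with $K=M$ has loss at most $(2\ln N+4)/M$. Theorem~\ref{thm:rounded}(b) with $L=M$ has loss at most $(\ln\kappa)/(M+1)\le(\kappa-1)/M$. Choosing between them from the public data gives loss at most $\Lambda/M$, where $\Lambda=\min\{\kappa-1,\,2\ln N+4\}$.

The expression \eqref{eq:GB} increases with $\kappa$, so it is at least $(N-1)\Lambda/(M+(N+1)\Lambda)$. By \eqref{eq:M} and $N\ge5$,
\[
\frac{(N+1)\Lambda}M\le\frac{N+1}{N-1}\cdot\frac{2\ln N+4}N\le2.2.
\]
The ratio of $\Lambda/M$ to \eqref{eq:GB} is thus at most $3.2/(N-1)\le4/N$.
\end{proof}

For a numerical illustration, take $N=1000$ and a target efficiency of $0.9$. The single-link guarantee of \cite{gb18} calls for $8991$ bids per agent. By \eqref{eq:M}, the polymatroid mechanism of \cite{gb19} always takes at least $1998$. Theorem~\ref{thm:main} needs $124$ bids on any polymatroid. If in addition $\kappa=2$, then Theorem~\ref{thm:rounded}(a) with $K=361$ and $L=9$ meets the target with $59$ bits per agent.

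\section{Conclusion}

Unequal parts and threshold payments reduce the number of bids per agent from linear to logarithmic in $N$, while keeping dominant strategies and greedy allocation. The resulting number of quantities is asymptotically optimal for worst-case polymatroids. With bounded marginal utilities, a doubly logarithmic number of bits suffices for any fixed efficiency below one, and for the targets in Theorem~\ref{thm:bits} exact incentives cost only a constant number of extra bits. That theorem does not settle the boundary targets $\rho=\kappa^{-1/L}$, or the regime where $N$ is fixed and $\rho\to1$. It also leaves open how much shared randomness or several rounds of bidding can save.

\end{document}
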